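\documentclass[journal,onecolumn,10pt]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{Proposition}{Proposition}
\newtheorem{Definition}{Definition}
\newtheorem{Remark}{Remark}

\newcommand{\sN}{\mathsf{N}}
\newcommand{\sT}{\mathsf{T}}
\newcommand{\sE}{\mathsf{E}}
\newcommand{\sA}{\mathsf{A}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cB}{\mathcal{B}}

\begin{document}

\title{A Short Proof for Differentially Private Secure Multiplication
with Erasures and Adversaries}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Two private real numbers are to be multiplied by $\sN$ nodes, of which $\sT$
may collude, $\sE$ may be erased and $\sA$ may return arbitrary values. Hu and
Cadambe showed that $\sN\ge\sT+\sE+2\sA+1$ nodes suffice to approach the
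trade-off between differential privacy (DP) and mean square error that is known
for an honest minority without faults. We give a short, self-contained proof of
their theorem. After a small change to the encoding, privacy follows from one
translation of the noise. Any $\sT+1$ correct outputs yield an estimate through
one divided difference. A maximum of minima of these estimates then withstands
the adversaries, for every realization of the noise and without locating any
error.
\end{abstract}

\section{Introduction}

A basic task in secure multi-party computation is to multiply two private
inputs on $\sN$ nodes, any $\sT$ of which may pool their data. The classical
solution \cite{bgw} uses Shamir's secret sharing \cite{shamir}: each input is
hidden in a random polynomial of degree $\sT$, and each node multiplies its two
evaluations. The products lie on a polynomial of degree $2\sT$. Interpolation
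therefore needs $2\sT+1$ nodes, and further nodes give the protection of a
Reed--Solomon code against missing or false outputs.

Over the reals, fewer nodes suffice if one accepts an approximate product and
differential privacy (DP) \cite{dwork}. Cadambe, Devulapalli, Jeong and Calmon
\cite{cdjc} found the least mean square error that linear decoders can approach
when $\sT<\sN\le2\sT$. Hu and Cadambe \cite{hc25} showed that the same error
can be approached with $\sE$ erasures and $\sA$ adversaries whenever
$\sN\ge\sT+\sE+2\sA+1$. Their proof uses noise at the three scales $1$,
$n^{-1}$ and $n^{-3/2}$. Privacy comes from a matrix reduction, the composition
theorem and a limit in $n$. Accuracy comes from expanding two covariance
determinants. Error correction, the longest part, is a perturbation analysis of
the Berlekamp--Welch algorithm \cite{bw}, which involves the complex roots of
the error locator, tail bounds, and a division of errors into large and small.
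A later paper of the same authors \cite{hc26} replaces the determinants by an
algebraic identity. It keeps the three scales, and its model has neither
erasures nor adversaries.

We prove the full theorem of \cite{hc25} in three steps.
\begin{enumerate}
\item \emph{Privacy.} Each node receives the input, a common DP noise, and
$1/n$ times a Shamir share of that noise. To a coalition, a shift of the input
looks exactly like a shift of the sharing polynomial. This gives $\epsilon$-DP
for every $n$.
\item \emph{Accuracy.} One output and one divided difference of $\sT+1$ outputs
give the desired estimate up to $O(1/n)$.
\item \emph{Error correction.} A max--min of the estimates from different sets
of nodes always lies between two uncorrupted estimates. This counting argument
replaces the entire analysis of the error locator.
\end{enumerate}
The simplification over \cite{hc25,hc26} lies mainly in the first and third
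steps. The proof assumes no result from the papers cited here.

\emph{Related works:}
The idea of hiding a faint second copy of the DP noise under Laplace masks is
due to \cite{cdjc}, and placing that copy in the top coefficient of a polynomial
is due to \cite{hc25}. Our encoder is a variant of the latter (see
Remark~\ref{rem:scheme}). The estimate \eqref{eq:ideal}, whose error is a
product of two single-input errors, is taken from \cite[Sec.~III-A]{hc26}, where
finite differences are also used in the examples with $\sT=1$. Adding a
polynomial that vanishes on the coalition is a standard device in secret
sharing; compare the sweeping vectors used over the integers in \cite{dt}. Our
decoder extends the max--min formula for the median. Its closest relative known
to us is the rule of Liu, Gupta and Vaidya \cite[Thm.~2]{lgv} for Byzantine
optimization, which also ranges over two nested levels of subsets, but selects
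the outer set whose subsets agree best with it. Other approaches to large errors
amid small real perturbations, such as \cite{roth,approxifer}, locate the
errors.

\emph{Notations}:
System parameters are set in sans-serif type, sets in calligraphic type and
vectors in bold. We write $[\sN]=\{1,\dots,\sN\}$, and
$\|X\|=(\mathbb{E}[X^2])^{1/2}$ for a random variable $X$. A polynomial is
identified with its vector of coefficients. Constants implied by $O(\cdot)$
depend neither on $n$ nor on the distributions of the inputs.

\section{System Model and Main Results}

The model and the two theorems below are those of \cite{hc25}.

\subsection{System Model}

The inputs are independent real random variables $A,B$ with
$\mathbb{E}[A^2],\mathbb{E}[B^2]\le\eta$, where $\eta\ge0$. Node $i\in[\sN]$
holds
\[
\tilde A_i=A+\tilde R_i,\qquad \tilde B_i=B+\tilde S_i,
\]
and computes $\tilde C_i=\tilde A_i\tilde B_i$. The noise vectors
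$(\tilde R_i)_i$ and $(\tilde S_i)_i$ have mean zero and are independent of each
other and of the inputs. Put $\tilde{\mathbf C}=(\tilde C_i)_{i\in[\sN]}$.

Given a set $\mathcal E$ of erased nodes and a set $\mathcal A$ of adversarial
nodes, call the nodes outside $\mathcal E\cup\mathcal A$ \emph{honest}. The
received word may be any member of the set
$\mathcal Y_{\mathcal E,\mathcal A}$ of vectors
$\mathbf Y\in(\mathbb R\cup\{\bot\})^{\sN}$ with $Y_i=\bot$ for
$i\in\mathcal E$ and $Y_i=\tilde C_i$ for honest $i$. We say that node $i$
\emph{responds} if $Y_i\ne\bot$. A coding scheme $\mathcal C$ consists of the
noise distributions and a decoder
$d:(\mathbb R\cup\{\bot\})^{\sN}\to\mathbb R$. It may depend on $\eta$, but not
otherwise on the distributions of $A$ and $B$.

\begin{Definition}[Mean square error]
Against at most $\sE$ erasures and $\sA$ adversaries, the error of $\mathcal C$
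is
\[
{\tt MSE}(\mathcal C)=\max_{|\mathcal E|\le\sE,\ |\mathcal A|\le\sA}\
\mathbb E\Big[\sup_{\mathbf Y\in\mathcal Y_{\mathcal E,\mathcal A}}
\big(d(\mathbf Y)-AB\big)^2\Big].
\]
\end{Definition}

\begin{Definition}[$\sT$-node $\epsilon$-DP]
A scheme has $\sT$-node $\epsilon$-DP if
\[
\mathbb P\big((a+\lambda+\tilde R_i)_{i\in\cT}\in\cB\big)\le
e^{\epsilon}\,\mathbb P\big((a+\tilde R_i)_{i\in\cT}\in\cB\big)
\]
for every set $\cT$ of $\sT$ nodes, all $a\in\mathbb R$ and $|\lambda|\le1$, and
every Borel set $\cB$, and if the same holds for $(\tilde S_i)_i$.
\end{Definition}

\subsection{Main Results}

Call a real random variable $X$ an \emph{$\epsilon$-DP noise} if
$\mathbb P(X+\lambda\in\cB)\le e^\epsilon\,\mathbb P(X\in\cB)$ for all
$|\lambda|\le1$ and all Borel sets $\cB$. Let $\sigma^*(\epsilon)^2>0$ be the
infimum of the variances of such noises,\footnote{We use only this definition.
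Geng and Viswanath \cite{gv} computed
$\sigma^*(\epsilon)^2=\big(2^{-2/3}q^{2/3}(1+q)^{2/3}+q\big)/(1-q)^2$, where
$q=e^{-\epsilon}$. The closed form printed in \cite{hc25} is larger. Since the
bound \eqref{eq:main} is nondecreasing in $\sigma^*(\epsilon)$, it holds with
that expression as well.} and put ${\tt SNR}^*=\eta/\sigma^*(\epsilon)^2$.

\begin{theorem}\label{thm:erasure}
Let $\sT,\sE\ge0$ and $\sN\ge\sT+\sE+1$ be integers, and let $\sA=0$. For all
$\epsilon,\gamma>0$, some scheme $\mathcal C$ with $\sT$-node $\epsilon$-DP
satisfies
\begin{equation}\label{eq:main}
{\tt MSE}(\mathcal C)\le\frac{\eta^2}{(1+{\tt SNR}^*)^2}+\gamma .
\end{equation}
\end{theorem}

The proof is in Sections~\ref{sec:scheme}--\ref{sec:accuracy}.

\begin{theorem}\label{thm:adversary}
Let $\sT,\sE,\sA\ge0$ and $\sN\ge\sT+\sE+2\sA+1$ be integers. For all
$\epsilon,\gamma>0$, some scheme $\mathcal C$ with $\sT$-node $\epsilon$-DP and
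an explicit decoder satisfies \eqref{eq:main} against at most $\sE$ erasures and
$\sA$ adversaries.
\end{theorem}

The proof is completed in Section~\ref{sec:errors}.

\begin{Remark}
As in \cite{hc25}, the scheme is chosen after $\gamma$. For $\sN\le2\sT$ and
linear decoders, the first term of \eqref{eq:main} cannot be lowered even when
there are no faults \cite{cdjc}.
\end{Remark}

\section{Proposed Coding Schemes}

If $\sT=0$, no noise is needed. The honest nodes are then a strict majority of
those that respond, and the median response equals $AB$. From now on let
$\sT\ge1$. By continuity, we can fix $\sigma>\sigma^*(\epsilon)$ such that
\begin{equation}\label{eq:sigma}
\Big(\frac{\eta\sigma^2}{\eta+\sigma^2}\Big)^2<
\frac{\eta^2}{(1+{\tt SNR}^*)^2}+\gamma .
\end{equation}

\subsection{Coding Schemes}\label{sec:scheme}

The slack in the variance frees a little of the privacy budget. This is
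immediate from the continuity of the formula in \cite{gv}, but a direct proof is
also short.

\begin{lemma}\label{lem:slack}
For some $\epsilon'\in(0,\epsilon)$ there is an $\epsilon'$-DP noise $R$ that
has a density, mean zero and $\mathbb E[R^2]\le\sigma^2$.
\end{lemma}

\begin{proof}
Take an $\epsilon$-DP noise $X$ of variance less than $\sigma^2$. It has a
density $p$, because
$\mathbb P(X\in\cB)\le e^\epsilon\int_0^1\mathbb P(X+\lambda\in\cB)\,d\lambda=0$
for every Lebesgue-null Borel set $\cB$. For each $|\lambda|\le1$ we have
$p(x-\lambda)\le e^\epsilon p(x)$ almost everywhere. For $0<\theta<1$, the
function $p_\theta(x)=p(x)^{1-\theta}e^{-\theta\epsilon|x|/2}$ satisfies the
same inequality with $\epsilon'=(1-\theta/2)\epsilon$. Since
$p_\theta(x)\le p(x)+e^{-\epsilon|x|/2}$, dominated convergence gives
$\int x^kp_\theta\to\int x^kp$ for $k=0,1,2$ as $\theta\to0$. Take $\theta$
small, normalize $p_\theta$, and translate it to have mean zero.
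\end{proof}

Let $U_0,\dots,U_{\sT-1}$ be independent of each other and of $R$, with the
Laplace density $e^{-|u|/b}/(2b)$, where $b=(\sN+1)^{\sT}/(\epsilon-\epsilon')$.
Define
\[
f(x)=Rx^{\sT}+\sum_{t=0}^{\sT-1}U_tx^t .
\]
Let $g$ be an independent copy of $f$, and call its leading coefficient $S$.
The pair $(f,g)$ is drawn independently of the inputs. For a positive integer
$n$, node $i\in[\sN]$ receives
\begin{equation}\label{eq:scheme}
\tilde A_i=A+R+\frac1nf(i),\qquad \tilde B_i=B+S+\frac1ng(i).
\end{equation}
The added noises have mean zero, and the distributions of $f$ and $g$ do not
depend on $n$.

\begin{Remark}\label{rem:scheme}
This encoder differs from that of \cite{hc25} in two ways. The constant
coefficient has its own mask $U_0$, so that $f$ has a density on
$\mathbb R^{\sT+1}$. Also, the masks and the second copy of $R$ shrink at the
same rate. As a result, $b$ alone takes care of privacy, and $n$ matters only
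for accuracy.
\end{Remark}

\subsection{Differential Privacy Analysis}\label{sec:privacy}

Fix a set $\cT$ of $\sT$ nodes. On input $a$ they see
$V_a(f)=\big(a+R+f(i)/n\big)_{i\in\cT}$, which is a function of $a$ and of the
coefficients of $f$. The polynomial
\[
\pi(x)=\prod_{i\in\cT}(x-i)=x^{\sT}+\sum_{t=0}^{\sT-1}\pi_tx^t
\]
satisfies $\sum_t|\pi_t|\le\prod_{i\in\cT}(1+i)\le(\sN+1)^{\sT}$. Adding
$\lambda\pi$ to $f$ turns $R$ into $R+\lambda$ and leaves the values on $\cT$
unchanged. Hence
\[
V_{a+\lambda}(f)=V_a(f+\lambda\pi).
\]
The coefficients of $f$ are independent. So for $|\lambda|\le1$, the density of
$f+\lambda\pi$ is almost everywhere at most
$e^{\epsilon'}\prod_te^{|\pi_t|/b}\le e^{\epsilon}$ times that of $f$.
Therefore, for every Borel set $\cB$,
\[
\mathbb P\big(V_{a+\lambda}(f)\in\cB\big)
=\mathbb P\big(V_a(f+\lambda\pi)\in\cB\big)
\le e^\epsilon\,\mathbb P\big(V_a(f)\in\cB\big).
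\]
The same holds for $g$. Thus \eqref{eq:scheme} has $\sT$-node $\epsilon$-DP for
every $n$.

\subsection{Accuracy Analysis}\label{sec:accuracy}

Write $A'=A+R$, $B'=B+S$ and $\alpha=\eta/(\eta+\sigma^2)$. Following
\cite{hc26}, the decoder aims at
\begin{equation}\label{eq:ideal}
C^*=AB-(A-\alpha A')(B-\alpha B')=\alpha(2-\alpha)A'B'-\alpha(A'S+B'R).
\end{equation}
The factors $A-\alpha A'=(1-\alpha)A-\alpha R$ and $B-\alpha B'$ are
independent. Since $R$ and $S$ have mean zero, each factor has second moment at
most $(1-\alpha)^2\eta+\alpha^2\sigma^2=\eta\sigma^2/(\eta+\sigma^2)$. Hence
\begin{equation}\label{eq:idealerror}
\|C^*-AB\|\le\frac{\eta\sigma^2}{\eta+\sigma^2}.
\end{equation}

Both terms on the right of \eqref{eq:ideal} can be read off the outputs, which
are
\begin{equation}\label{eq:outputs}
\tilde C_i=A'B'+\frac1nh(i)+\frac1{n^2}f(i)g(i),\qquad h=A'g+B'f .
\end{equation}
Here $h$ has degree at most $\sT$, and its coefficient of $x^{\sT}$ is
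$A'S+B'R$. For a set $\cJ$ of $\sT+1$ nodes, with least element $j$, define
\begin{equation}\label{eq:linear}
\Delta_{\cJ}(\mathbf y)=\sum_{i\in\cJ}
\frac{y_i}{\prod_{k\in\cJ\setminus\{i\}}(i-k)},\qquad
d_{\cJ}(\mathbf y)=\alpha(2-\alpha)\,y_j-\alpha n\,\Delta_{\cJ}(\mathbf y).
\end{equation}
By Lagrange's formula, the divided difference $\Delta_{\cJ}(\mathbf y)$ is the
coefficient of $x^{\sT}$ in the polynomial of degree at most $\sT$ that
interpolates $\mathbf y$ on $\cJ$. It therefore sends the constant $A'B'$ to $0$
and the values of $h$ to $A'S+B'R$. Substituting \eqref{eq:outputs} gives
\[
d_{\cJ}(\tilde{\mathbf C})-C^*=\frac{\alpha}{n}\Big[(2-\alpha)
\Big(h(j)+\frac1nf(j)g(j)\Big)-\Delta_{\cJ}\big((f(i)g(i))_i\big)\Big].
\]
The bracket is a linear combination, with bounded coefficients, of $A'g(j)$,
$B'f(j)$ and the $f(i)g(i)$. Each of these is a product of two independent
variables with second moments $O(1)$. Hence, for every $\cJ$,
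\begin{equation}\label{eq:close}
\|d_{\cJ}(\tilde{\mathbf C})-C^*\|=O(1/n).
\end{equation}

If $\sA=0$, let $\cJ$ consist of the first $\sT+1$ responding nodes and output
$d_{\cJ}(\mathbf Y)=d_{\cJ}(\tilde{\mathbf C})$. By \eqref{eq:sigma},
\eqref{eq:idealerror}, \eqref{eq:close} and the triangle inequality,
\eqref{eq:main} holds for large $n$. This proves Theorem~\ref{thm:erasure}.

\subsection{Error Correction Methods}\label{sec:errors}

Now let $\sN\ge\sT+\sE+2\sA+1$. The decoder is
\begin{equation}\label{eq:decoder}
d(\mathbf Y)=\max_{|\cI|=\sT+\sA+1}\ \
\min_{\cJ\subseteq\cI,\ |\cJ|=\sT+1}\ d_{\cJ}(\mathbf Y),
\end{equation}
where $\cI$ ranges over sets of responding nodes.\footnote{Put $d=0$ if there is
no such $\cI$; this never happens in the model. For each set of responding nodes
$d$ is continuous, so the supremum in the definition of ${\tt MSE}$ may be
restricted to rational adversarial values and is measurable.} Let
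\[
W=\max_{\cJ\subseteq[\sN],\ |\cJ|=\sT+1}
\big|d_{\cJ}(\tilde{\mathbf C})-C^*\big| .
\]
This random variable is defined from the correct outputs, so the adversaries
have no influence on it.

\begin{Proposition}\label{prop:maxmin}
If $|\mathcal E|\le\sE$ and $|\mathcal A|\le\sA$, then
$|d(\mathbf Y)-C^*|\le W$ for every
$\mathbf Y\in\mathcal Y_{\mathcal E,\mathcal A}$.
\end{Proposition}

\begin{proof}
If all nodes of $\cJ$ are honest, then
$d_{\cJ}(\mathbf Y)=d_{\cJ}(\tilde{\mathbf C})$ is within $W$ of $C^*$. Every
$\cI$ in \eqref{eq:decoder} has at most $\sA$ members that are not honest, so it
contains such a $\cJ$. Thus every minimum is at most $C^*+W$. There are at least
$\sN-\sE-\sA\ge\sT+\sA+1$ honest nodes, so some $\cI$ is entirely honest. Its
minimum is at least $C^*-W$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:adversary}]
Use the encoder \eqref{eq:scheme}, which is private by
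Section~\ref{sec:privacy}, and the decoder \eqref{eq:decoder}. Summing
\eqref{eq:close} over the finitely many sets $\cJ$ gives $\|W\|=O(1/n)$. By
Proposition~\ref{prop:maxmin} and \eqref{eq:idealerror},
\[
\sqrt{{\tt MSE}(\mathcal C)}\le\|C^*-AB\|+\|W\|
\le\frac{\eta\sigma^2}{\eta+\sigma^2}+O(1/n).
\]
By \eqref{eq:sigma}, this gives \eqref{eq:main} for large $n$.
\end{proof}

\begin{Remark}
Like the decoder of \cite{hc25}, the rule \eqref{eq:decoder} selects $\sT+1$
responses and applies a linear map that depends only on the selected set. It
examines exponentially many sets in general. Theorem~\ref{thm:adversary} makes
no claim about running time, but efficiency need not be given up: the Appendix,
which the proof above does not use, shows that the polynomial-time selection
rule of \cite{hc25} also works with \eqref{eq:scheme}.
\end{Remark}

\appendices
\section{Decoding in Polynomial Time}

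The following is the Berlekamp--Welch selection rule of \cite{hc25}, except that
the error locator is not required to be monic.
\begin{enumerate}
\item Choose a set $\cS$ of $\sT+2\sA+1$ nodes with as many responding nodes as
possible, and replace any $\bot$ in it by $0$.
\item Find real polynomials $(Q,\Lambda)\ne(0,0)$ with $\deg Q\le\sT+\sA$,
$\deg\Lambda\le\sA$ and $Q(i)=Y_i\Lambda(i)$ for $i\in\cS$.
\item Let $\cJ$ consist of $\sT+1$ nodes of $\cS$ at which $|\Lambda|$ is
largest, and output $d_{\cJ}(\mathbf Y)$.
\end{enumerate}
The set $\cS$ contains either only responding nodes or all of them. In both
cases it has at least $\sT+\sA+1$ honest members. Step~2 is a homogeneous linear
system with more unknowns than equations, so Gaussian elimination finds a
solution in $O(\sN^3)$ arithmetic operations.\footnote{With fixed rules for
pivots and ties the decoder is semialgebraic, so the supremum in the definition
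of ${\tt MSE}$ is again measurable.} Put $\kappa=\sN^{\sN}$ and
$\rho=n^{-2}\max_{i\in[\sN]}|f(i)g(i)|$.

\begin{Proposition}
Every selected node $j\in\cJ$ satisfies $|Y_j-\tilde C_j|\le(\kappa^2+1)\rho$.
\end{Proposition}

\begin{proof}
For a polynomial $\varphi$ and a set $\cI\subseteq[\sN]$ with
$|\cI|>\deg\varphi$, Lagrange's formula gives
\begin{equation}\label{eq:lagrange}
\max_{i\in[\sN]}|\varphi(i)|\le\kappa\max_{i\in\cI}|\varphi(i)|,
\end{equation}
since each of the at most $\sN$ basis polynomials is bounded by $\sN^{\sN-1}$ on
$[\sN]$. We have $\Lambda\ne0$, as otherwise $Q$ would vanish on $\cS$ and be
zero too. Scale $(Q,\Lambda)$ so that $\max_{i\in[\sN]}|\Lambda(i)|=1$.

By \eqref{eq:outputs}, the polynomial $P=A'B'+h/n$ satisfies
$|\tilde C_i-P(i)|\le\rho$ for all $i$. The polynomial $Q-\Lambda P$ has degree
at most $\sT+\sA$ and equals $\Lambda(i)(Y_i-P(i))$ at each $i\in\cS$. It is
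thus bounded by $\rho$ at the honest nodes of $\cS$, and \eqref{eq:lagrange}
gives $|\Lambda(j)|\,|Y_j-P(j)|\le\kappa\rho$. Next apply \eqref{eq:lagrange} to
$\Lambda$, on the set formed by $j$ and any $\sA$ nodes of $\cS\setminus\cJ$. By
the choice of $\cJ$, this gives $1\le\kappa|\Lambda(j)|$. Hence
$|Y_j-P(j)|\le\kappa^2\rho$, and the claim follows.
\end{proof}

The coefficients of $d_{\cJ}$ in \eqref{eq:linear} are $O(n)$. So the output is
within $W+O(n)\rho$ of $C^*$, whatever the adversaries send. This bound has norm
$O(1/n)$, and \eqref{eq:main} follows as in the proof of
Theorem~\ref{thm:adversary}.

\end{document}
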